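# Sharp Convergence Conditions and Rates for the Linear Inexact Uzawa Algorithm for Nonsymmetric Saddle Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the linear one-step inexact Uzawa algorithm, with constant parameters δ and τ, for saddle point systems whose leading block has a positive definite symmetric part. The hypotheses are those of Bramble, Pasciak and Vassilev: α bounds the nonsymmetry, and β and (1−γ)⁻¹ bound the condition numbers of two scaled preconditioned operators. We prove that the algorithm converges for all such systems if and only if α²βδ(2+τ) < 4, and we give an explicit error estimate throughout this region. The set of all possible eigenvalues of the iteration is determined. For α² ≥ 8/5 this gives the exact worst-case convergence factor in terms of three scalar quadratics, and the threshold 8/5 cannot be lowered. For every α, the best constant parameters need, in the worst case, on the order of α²(β + (β/(1−γ))^{1/2}) steps for a fixed error reduction. The earlier bound was of order α²β³/(1−γ). An application to the steady Navier–Stokes equations with small data is included.

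**Key words.** nonsymmetric saddle point systems, inexact Uzawa algorithm, Arrow–Hurwicz method, preconditioners, worst-case convergence factor, Navier–Stokes equations.

**AMS subject classifications.** 65F10, 65N22, 65N30.

## 1 Introduction

This paper determines when, and how fast, the linear inexact Uzawa algorithm converges in the worst case on nonsymmetric saddle point systems. Discrete Oseen equations are the standard example. Our results sharpen the main theorem of Bramble, Pasciak and Vassilev [8].

Let $H_1$ and $H_2$ be nonzero real Hilbert spaces of finite dimension. Given $F\in H_1$ and $G\in H_2$, we seek $X\in H_1$ and $Y\in H_2$ with

$$\begin{pmatrix}\mathbf A&\mathbf B^T\\ \mathbf B&0\end{pmatrix}\begin{pmatrix}X\\Y\end{pmatrix}=\begin{pmatrix}F\\G\end{pmatrix}.\tag{1.1}$$

The symmetric part $\mathbf A_s=(\mathbf A+\mathbf A^T)/2$ is assumed positive definite. We are given symmetric positive definite preconditioners $\mathbf A_0$ and $\mathbf Q_B$, and numbers $\alpha\ge1$, $\beta\ge1$ and $0\le\gamma<1$, such that

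$$\begin{gathered}(\mathbf AU,V)\le\alpha\|U\|_{\mathbf A_s}\|V\|_{\mathbf A_s}\quad\text{for all }U,V\in H_1,\\ \mathbf A_0\le\mathbf A_s\le\beta\mathbf A_0,\qquad(1-\gamma)\mathbf Q_B\le\mathbf B\mathbf A_s^{-1}\mathbf B^T\le\mathbf Q_B.\end{gathered}\tag{1.2}$$

Here $\|U\|_S^2=(SU,U)$, and operator inequalities refer to quadratic forms. A problem satisfying (1.2) will be called *admissible*. The algorithm takes a preconditioned step of length $\delta$ in $X$, followed by one of length $\tau$ in $Y$.

The method goes back to [2]. For symmetric $\mathbf A$ there is a detailed theory (cf. [12], [7], [17], [5]). For nonsymmetric $\mathbf A$, Theorem 3.1 of [8] proves convergence when

$$\delta\le(3\alpha^2\beta^2)^{-1},\qquad\tau\le(4\beta)^{-1},\tag{1.3}$$

with a factor whose distance from one has order $\delta\tau(1-\gamma)$. This gives $O(\alpha^2\beta^3/(1-\gamma))$ steps for a fixed error reduction. Cao [9] treated stabilized systems. Shen and Xiang [14] allowed a variable $\tau$, while retaining the restriction on $\delta$ in (1.3).

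In optimization the same iteration is called the primal-dual gradient method. Alghunaim and Sayed [1] obtained a rate which is again limited by the product of the step lengths, and computer-assisted bounds were given in [16]. Both papers assume that the leading operator is a gradient, which excludes nonsymmetric $\mathbf A$.

Under (1.2) alone, we replace (1.3) by

$$\alpha^2\beta\delta(2+\tau)<4,$$

which is necessary and sufficient for convergence on all admissible problems. Throughout this region we find the worst-case asymptotic convergence factor. It is given in closed form when $\alpha^2\ge8/5$, and its distance from one is estimated within absolute constants for every $\alpha$. With the best parameters, the worst-case number of steps has exact order

$$\alpha^2\Big(\beta+\sqrt{\beta/(1-\gamma)}\Big).$$

All lower bounds concern this algorithm with constant parameters, and the worst admissible problem.

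Several ingredients have precedents. The reduction of the eigenvalue problem to a scalar quadratic by Rayleigh quotients is standard (cf. [5]), and gives convergence conditions of the above kind when $\alpha=1$. For $\alpha=\beta=1$, the square root dependence on $1-\gamma$ is known from the generalized SOR method [4]. Lyapunov functions with a term coupling the two unknowns were used in [13] and [11]. Here we construct an energy that decreases on the whole convergence region, and we supplement the scalar quadratic by an inequality that makes the reduction exact.

The remaining sections are arranged in the following way. Section 2 defines the algorithm and normalizes its error equation. Section 3 gives the convergence condition and the error estimate. Section 4 describes the possible eigenvalues, and Section 5 derives the worst-case rate from them. Section 6 treats the Navier–Stokes equations.

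## 2 The algorithm and its error equation

In this section we fix notation and describe the model problems used for the lower bounds.

**Algorithm 2.1 (Linear one-step inexact Uzawa, [8])** *Given $\delta,\tau>0$ and $(X_0,Y_0)$, compute for $n=0,1,\dots$*

$$\begin{aligned}X_{n+1}&=X_n+\delta\mathbf A_0^{-1}(F-\mathbf AX_n-\mathbf B^TY_n),\\ Y_{n+1}&=Y_n+\tau\mathbf Q_B^{-1}(\mathbf BX_{n+1}-G).\end{aligned}$$

The error $E_n=(E_n^X,E_n^Y)=(X-X_n,Y-Y_n)$ is measured by

$$|||E|||^2=\delta^{-1}\|E^X\|_{\mathbf A_0}^2+\tau^{-1}\|E^Y\|_{\mathbf Q_B}^2.$$

Throughout the paper,

$$\sigma=\frac{\alpha^2\beta\delta(2+\tau)}4,\qquad\mu=1-\gamma,\qquad k=\sqrt{\alpha^2-1},\qquad p_-=\frac1{\beta\delta},\qquad p_+=\frac1\delta.$$

Put $x=\mathbf A_s^{1/2}E^X$, $y=\mathbf Q_B^{1/2}E^Y$ and

$$K=\mathbf A_s^{-1/2}(\mathbf A-\mathbf A_s)\mathbf A_s^{-1/2},\quad P=\delta^{-1}\mathbf A_s^{-1/2}\mathbf A_0\mathbf A_s^{-1/2},\quad L=\mathbf Q_B^{-1/2}\mathbf B\mathbf A_s^{-1/2}.$$

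The error operator $\mathcal T:(x,y)\mapsto(x',y')$ is then given by

$$P(x'-x)=-(a+L^Ty),\qquad y'=y+\tau Lx',\tag{2.1}$$

with $a=(I+K)x$. The operator $K$ is skew, so $\|(I+K)x\|^2=\|x\|^2+\|Kx\|^2$. Hence (1.2) is equivalent to

$$\|K\|\le k,\qquad p_-I\le P\le p_+I,\qquad\mu I\le LL^T\le I.\tag{2.2}$$

Conversely, any skew $K$, symmetric $P$ and $L$ satisfying (2.2) come from an admissible problem: take $\mathbf A=I+K$, $\mathbf B=L$, $\mathbf A_0=\delta P$ and $\mathbf Q_B=I$. Complex matrices may also be used, with $T$ denoting the conjugate transpose. Indeed, regarding $\mathbb C^m$ as $\mathbb R^{2m}$ preserves (2.2) and retains every eigenvalue.

**Lemma 2.1** *The number $1$ is not an eigenvalue of $\mathcal T$. A number $\lambda\ne1$ is an eigenvalue if and only if, for some complex vector $x\neq0$,*

$$\big[(\lambda-1)^2P+(\lambda-1)(I+K)+\lambda\tau L^TL\big]x=0.\tag{2.3}$$

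**Proof:** The eigenvalue equations are

$$(\lambda-1)Px+(I+K)x+L^Ty=0,\qquad(\lambda-1)y=\lambda\tau Lx.\tag{2.4}$$

If $\lambda=1$, then $Lx=0$. Testing the first equation with $x$ gives $x=0$, and then $y=0$ because $L^T$ is injective. If $\lambda\ne1$, eliminate $y$. □

Define

$$f(\lambda;p,h,t)=p(\lambda-1)^2+(1+ih)(\lambda-1)+t\lambda.$$

For $p\in[p_-,p_+]$, $h\in[-k,k]$ and $t\in[\tau\mu,\tau]$, the choice $H_1=H_2=\mathbb C$, $P=p$, $K=ih$, $L=\sqrt{t/\tau}$ is admissible. We call it the *scalar problem* $(p,h,t)$. Both roots of $f$ are eigenvalues of its error operator.

## 3 Analysis of convergence in norm

This section contains our first main result, which replaces (1.3) by the exact condition.

**Theorem 3.1** *Let $\delta,\tau>0$. Algorithm 2.1 converges for every admissible problem and every initial guess if and only if $\sigma<1$. In that case*

$$|||E_n|||^2\le\frac{10}{1-\sigma}(1-\theta)^n|||E_0|||^2,\qquad\theta=\frac{(1-\sigma)\,\delta\tau\mu}{2\alpha^2\delta+6\tau\mu}.\tag{3.1}$$

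**Remark 3.1** The conditions (1.3) imply $\sigma\le3/(16\beta)$. Theorem 3.1 permits $\delta$ of order $(\alpha^2\beta)^{-1}$, and permits every $\tau>0$ when $\delta$ is chosen accordingly.

**Remark 3.2** Some constant in front of the power in (3.1) is unavoidable. For the scalar problem $(p_+,0,\tau\mu)$ and $x=0$, we have $y'=(1-\delta\tau\mu)y$. Thus no one-step estimate in a block diagonal norm, such as the one used in [8], can give a factor below $|1-\delta\tau\mu|$.

The proof of (3.1) uses only two properties of the vector $a$ in (2.1):

$$(a,x)\ge\|x\|^2,\qquad\|a\|\le\alpha\|x\|.\tag{3.2}$$

Set

$$N=\|x\|_P^2+\tau^{-1}\|y\|^2=|||E|||^2,\qquad W=N-\frac\tau{1+\tau}\big[(Lx,y)+\|Lx\|^2\big].$$

We write $\Delta$ for the change of a quantity from $(x,y)$ to $(x',y')$.

**Lemma 3.1** *Let $\sigma<1$, and let (2.1) and (3.2) hold with $P$ and $L$ as in (2.2). Then*

$$|W-N|\le\sqrt\sigma\,N,\qquad\Delta W\le-(1-\sigma)\max\{\|x\|^2,\|x'\|^2\}.$$

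**Proof:** We have $\|Lx\|^2\le\beta\delta\|x\|_P^2\le4\sigma\|x\|_P^2/(2+\tau)$. By the arithmetic-geometric mean inequality and $\sigma<1$,

$$|W-N|\le\frac{\sqrt\sigma}\tau\|y\|^2+\frac{\tau^3+4\tau(1+\tau)}{4\sqrt\sigma(1+\tau)^2}\|Lx\|^2.$$

The last numerator equals $\tau(2+\tau)^2$, which is at most $(1+\tau)^2(2+\tau)$. This proves the first assertion.

Let $u=x'-x$. From (2.1),

$$\begin{aligned}\Delta\|x\|_P^2&=-(a+L^Ty,x+x')=-2(a+L^Ty,x)+\|u\|_P^2,\\ \tau^{-1}\Delta\|y\|^2&=(Lx',y+y')=2(Lx',y')-\tau\|Lx'\|^2.\end{aligned}$$

Adding the middle expressions, and then the right-hand ones, gives

$$\begin{aligned}\Delta\big[N-(Lx,y)\big]&=-2(a,x)-(a,u),\\ \Delta\big[N-2(Lx,y)+\tau\|Lx\|^2\big]&=-2(a,x)+\|u\|_P^2-\tau\|Lx\|^2.\end{aligned}$$

Multiply the first identity by $2+\tau$ and subtract the second. Since $\|u\|_P^2\ge\alpha^2(2+\tau)\|u\|^2/(4\sigma)$, we obtain

$$(1+\tau)\Delta W\le-(2+\tau)D,\qquad D=\|x\|^2+(a,u)+\frac{\alpha^2}{4\sigma}\|u\|^2.$$

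By (3.2),

$$D-(1-\sigma)\|x\|^2=\sigma\|x\|^2+(a,u)+\frac{\alpha^2}{4\sigma}\|u\|^2\ge0.$$

Next put $\tilde a=a-2(1-\sigma)x$ and $\tilde\alpha^2=\alpha^2-4\sigma(1-\sigma)\ge0$. Then (3.2) gives $\|\tilde a\|^2\le\tilde\alpha^2\|x\|^2$, and so

$$D-(1-\sigma)\|x'\|^2=\sigma\|x\|^2+(\tilde a,u)+\frac{\tilde\alpha^2}{4\sigma}\|u\|^2\ge0.$$

The second assertion follows. □

**Proof (of Theorem 3.1):** Suppose first that $\sigma<1$. We add to $W$ a term which produces decay in $y$. Let $L^\dagger=L^T(LL^T)^{-1}$ and $Z=(Px,L^\dagger y)$. Then $\|L^\dagger\|\le\mu^{-1/2}$, and $L^\dagger L$ is an orthogonal projection. Hence

$$\Delta Z=-(a,L^\dagger y)-\|y\|^2+\tau(Px',L^\dagger Lx')\le\frac{\alpha^2}{2\mu}\|x\|^2-\frac12\|y\|^2+\frac\tau\delta\|x'\|^2.$$

Set $\mathcal E=W+4\theta Z/\tau$. Since $1-\sigma=2\theta\,(3/\delta+\alpha^2/(\tau\mu))$, Lemma 3.1 gives

$$\Delta\mathcal E\le-2\theta\big(\delta^{-1}\|x\|^2+\tau^{-1}\|y\|^2\big)\le-2\theta N.$$

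Moreover, $\|Px\|\le\delta^{-1/2}\|x\|_P$, so that

$$\frac{4\theta}\tau|Z|\le\frac{2\theta}{\sqrt{\delta\tau\mu}}N\le\frac{1-\sigma}{2\sqrt3\,\alpha}N\le\frac3{10}(1-\sigma)N.$$

As $\sqrt\sigma\le1-(1-\sigma)/2$, it follows that $(1-\sigma)N/5\le\mathcal E\le2N$. Therefore $\Delta\mathcal E\le-\theta\mathcal E$, which proves (3.1).

Now let $\sigma\ge1$, and consider the scalar problem $(p_-,k,\tau)$. Put $\varphi(\lambda)=f(\lambda)/\lambda$ and $\lambda_0=-(1+ik)/(1-ik)$. Then $|\lambda_0|=1$, and substitution gives

$$\varphi(\lambda_0)=(2+\tau)(1-1/\sigma)\ge0,\qquad\operatorname{Re}\,\lambda_0\varphi'(\lambda_0)=-1.$$

If $\sigma=1$, then $\lambda_0$ is a root of $f$. If $\sigma>1$, the roots $\lambda_1,\lambda_2$ satisfy

$$\sum_{j=1}^2\operatorname{Re}\frac1{1-\lambda_j/\lambda_0}=\operatorname{Re}\frac{\lambda_0f'(\lambda_0)}{f(\lambda_0)}=1-\frac1{\varphi(\lambda_0)}<1.$$

A root in the open unit disc contributes more than $1/2$ to this sum. In both cases, therefore, $\mathcal T$ has an eigenvalue of modulus at least one, and convergence fails for some initial guess. □

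## 4 Analysis of the spectrum

In this section we find all numbers that occur as eigenvalues of $\mathcal T$. Let $\Lambda$ be the union of the spectra over all admissible problems, of all dimensions. The *worst-case convergence factor* is

$$\rho_*=\sup\{|\lambda|:\lambda\in\Lambda\}.$$

When $\sigma<1$, Theorem 3.1 shows that $\rho_*<1$. We write $s_+=\max\{s,0\}$ and

$$U(p)=\sqrt{(p-p_-)(p_+-p)},\qquad V(h)=\sqrt{k^2-h^2}.$$

**Theorem 4.1** *A complex number $\lambda$ belongs to $\Lambda$ if and only if $\lambda\ne1$ and there are $p\in[p_-,p_+]$, $h\in[-k,k]$ and $t\in[0,\tau]$ with*

$$f(\lambda;p,h,t)=0,\tag{4.1}$$

$$|\lambda|\sqrt{t(\tau\mu-t)_+}\le|\lambda-1|^2U(p)+|\lambda-1|V(h).\tag{4.2}$$

*Each such $\lambda$ occurs with $\dim H_1=4$ and $\dim H_2=2$. Moreover, if $\rho_*<\rho<1$, there is a constant $C$, depending only on $\alpha,\beta,\gamma,\delta,\tau$ and $\rho$, such that every admissible problem satisfies*

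$$|||E_n|||\le C\rho^n|||E_0|||.\tag{4.3}$$

**Remark 4.1** By (4.3), the factor $\rho_*$ governs the error uniformly in the dimension, although $\mathcal T$ need not be normal.

**Proof (of Theorem 4.1):** Write $z=\lambda-1$, $K=iH$ and $M=\tau L^TL$. The operators $P,H,M$ are Hermitian, and the spectrum of $M$ lies in $\{0\}\cup[\tau\mu,\tau]$. Let $x$ be a unit solution of (2.3), and decompose

$$Px=px+w_1,\qquad Hx=hx+w_2,\qquad Mx=tx+w_3,\qquad w_j\perp x.$$

Then $p,h,t$ lie in the stated intervals. Apply the inequalities $(P-p_-I)(p_+I-P)\ge0$, $H^2\le k^2I$ and $M^2\ge\tau\mu M$ to $x$. This gives

$$\|w_1\|\le U(p),\qquad\|w_2\|\le V(h),\qquad\|w_3\|^2\ge t(\tau\mu-t).$$

The first two are instances of the variance bound in [6]. The component of (2.3) along $x$ is (4.1). The orthogonal component is $z^2w_1+izw_2+\lambda w_3=0$, which implies (4.2).

Conversely, assume (4.1) and (4.2), and put $s=\sqrt{t(\tau\mu-t)_+}$. By (4.2), there are complex numbers $u,v$ with $|u|\le U(p)$, $|v|\le V(h)$ and $z^2u+izv+\lambda s=0$. Take

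$$P=\begin{pmatrix}p&\bar u\\u&p_-+p_+-p\end{pmatrix},\quad H=\begin{pmatrix}h&\bar v\\v&-h\end{pmatrix},\quad L=\tau^{-1/2}\begin{pmatrix}\sqrt t&\sqrt{(\tau\mu-t)_+}\end{pmatrix}.$$

The bounds on $u$ and $v$ give $p_-I\le P\le p_+I$ and $\|H\|\le k$. Also $LL^T=\max\{t/\tau,\mu\}$. Thus (2.2) holds, and $x=(1,0)^T$ solves (2.3).

By Cauchy's formula for $\mathcal T^n$, (4.3) follows if the resolvents of all admissible $\mathcal T$ are uniformly bounded on $|\lambda|=\rho$. Suppose they are not. Then there is a sequence of problems, points $\lambda$ on this circle, and vectors with $N=1$ for which the residuals in (2.4) tend to zero. Since $|\lambda-1|\ge1-\rho$, the second equation keeps $\|x\|$ away from zero. After normalizing $x$, the first part of the proof gives (4.1) and (4.2) up to errors tending to zero. A subsequence of $(\lambda,p,h,t)$ converges, and its limit gives a point of $\Lambda$ of modulus $\rho>\rho_*$. This is a contradiction. □

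To use Theorem 4.1 we need to know when $f$ has a root of a prescribed modulus $\rho\in(0,1)$. For $p>0$ and real $h$, put

$$\varepsilon=1-\rho^2,\qquad\xi=1-\varepsilon p,\qquad R=\rho^{-1}\sqrt{\xi^2+\varepsilon h^2}.$$

Then

$$R^2-\xi^2=\varepsilon(R^2+h^2)=\varepsilon(\xi^2+h^2)/\rho^2.\tag{4.4}$$

When $\xi>0$ we have $R>\xi$, and we define

$$q=\frac{R-\xi}{R+\xi},\qquad t_s=(1+R)q,\qquad t_f=\frac{1-R}q.$$

**Lemma 4.1** *Let $\xi>0$ and let $t$ be real. If $f(\cdot\,;p,h,t)$ has a root $\lambda$ of modulus $\rho$, then either*

*(i) $t=t_f$, or*

*(ii) $t=t_s$ and $|\lambda-1|^2=\varepsilon q$.*

*Conversely, a root of modulus $\rho$ exists when $t=t_f$, and one satisfying (ii) exists when $t=t_s$.*

**Proof:** For $|\lambda|=\rho$, put $z=\lambda-1$ and $\eta=1-\varepsilon t/|z|^2$. Since $\lambda/z=-(\varepsilon+z)/|z|^2$,

$$\varepsilon f(\lambda)/z=(\eta-\xi)z+\varepsilon(\eta+ih).\tag{4.5}$$

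At a root, $\eta=\xi$ would force $\eta=0$, contrary to $\xi>0$. Hence

$$z=-\varepsilon(\eta+ih)/(\eta-\xi).\tag{4.6}$$

For $z$ of this form, $|1+z|=\rho$ is equivalent to $\varepsilon(\eta^2+h^2)=\eta^2-\xi^2$, that is, to $\eta=\pm R$. In that case $|z|^2=\varepsilon(\eta+\xi)/(\eta-\xi)$. The relation $t=(1-\eta)|z|^2/\varepsilon$ now gives (i) for $\eta=R$ and (ii) for $\eta=-R$. For the converse, define $z$ by (4.6) with $\eta=\pm R$ and use (4.5). □

In case (ii), squaring shows that (4.2) is equivalent to

$$\tau\mu\le\Phi(p,h):=t_s+\frac{\varepsilon\big(\sqrt{\varepsilon q}\,U(p)+V(h)\big)^2}{\rho^2(1+R)}.\tag{4.7}$$

For fixed $p$ and $h$, as $\rho\to1$,

$$R=1-\varepsilon p+\tfrac12\varepsilon(1+h^2)+O(\varepsilon^2),\qquad t_s\to0,\qquad t_f\to\frac{4p}{1+h^2}-2.\tag{4.8}$$

If $\sigma<1$, $p\ge p_-$ and $|h|\le k$, the last limit is at least $(2+\tau)/\sigma-2>\tau$.

**Lemma 4.2** *Let $\sigma<1$. Suppose that both roots of $f$ for a scalar problem $(p,h,t)$ have modulus less than $\rho<1$. Then*

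$$\xi>0,\qquad t_s<t<t_f,\qquad R^2+\xi^2<2\xi.$$

*In particular, $R<1$.*

**Proof:** The product of the roots is $1-(1+ih)/p$. Hence $\rho^2>1-1/p$, so $\xi>0$ for every radius in $[\rho,1)$. By Lemma 4.1, neither $t_s$ nor $t_f$ equals $t$ at any such radius. Continuity and (4.8) give $t_s<t<t_f$. Finally, $t_s<t_f$ reads $(1+R)(R-\xi)^2<(1-R)(R+\xi)^2$, which simplifies to $R^2+\xi^2<2\xi$. □

## 5 Analysis of the worst-case rate

In this section we evaluate $\rho_*$ and choose the parameters. Let $r(p,t)$ be the larger modulus of the roots of $f(\cdot\,;p,k,t)$. Explicitly,

$$r(p,t)=\max_\pm\left|1-\frac{1+ik+t\pm\sqrt{(1+ik+t)^2-4pt}}{2p}\right|.$$

The following theorem is our second main result.

**Theorem 5.1** *Let $\sigma<1$ and $\alpha^2\ge8/5$. Then*

$$\rho_*=\max\{r(p_+,\tau\mu),\ r(p_+,\tau),\ r(p_-,\tau)\}.\tag{5.1}$$

*The number $8/5$ cannot be lowered. If $\sigma<1$, $1\le\alpha^2<8/5$ and $\beta>\max\{1,\alpha^2/(8-5\alpha^2)\}$, then $\rho_*$ exceeds the right-hand side of (5.1) for all $\gamma$ sufficiently close to one.*

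**Proof:** Denote the right-hand side of (5.1) by $\rho_0$. The scalar problems show that $\rho_0\le\rho_*<1$. Let $\alpha^2\ge8/5$, and suppose that some $\lambda\in\Lambda$ has modulus $\rho>\rho_0$. Take $p,h,t$ from Theorem 4.1, and put

$$\xi_1=1-\varepsilon p_+,\qquad\xi_2=1-\varepsilon p_-.$$

Let $\bar R(\xi)$, $\bar q(\xi)$ and $\psi(\xi)$ denote $R$, $q$ and $t_s$ for $h=k$, regarded as functions of $\xi$. The function $\bar R$ is convex and increasing for $\xi>0$. Lemma 4.2 applies to the three scalar problems in (5.1). In particular,

$$0<\xi_1\le\xi\le\xi_2<1,\qquad\bar R(\xi_2)<1,\qquad\psi(\xi_1)<\tau\mu.\tag{5.2}$$

*We first exclude case (i) of Lemma 4.1.* Let $\Omega$ be the set of points $(\xi,R)$ in the plane with

$$R^2+\xi^2<2\xi,\qquad\xi>\frac{R(R+\tau-1)}{1+\tau-R}=\frac{2\tau(1+\tau)}{1+\tau-R}-R-2\tau.$$

This set is convex. For $0<\xi<R<1$, its second condition is equivalent to $t_f>\tau$. Lemma 4.2 therefore places $(\xi_j,\bar R(\xi_j))$ in $\Omega$ for $j=1,2$. Clearly $(\xi_j,0)\in\Omega$ as well. Since $\bar R$ is convex, the convex hull of these four points contains $(\xi,R)$ and $(\xi,\bar R(\xi))$. Consequently $t_f>\tau\ge t$, and

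$$\bar R^2+\xi^2<2\xi.\tag{5.3}$$

Thus case (ii) holds. We have $\varepsilon^2U(p)^2=(\xi_2-\xi)(\xi-\xi_1)$ and $\varepsilon V(h)^2=\rho^2(\bar R^2-R^2)$. So (4.7) becomes

$$(1+R)(\tau\mu-t)\le(b_1+b_2)^2,\tag{5.4}$$

where $b_1,b_2\ge0$ are given by

$$b_1^2=\rho^{-2}q\,(\xi_2-\xi)(\xi-\xi_1),\qquad b_2^2=\bar R^2-R^2.$$

We shall contradict (5.4) by a weighted Schwarz inequality.

*Next, we choose the weights.* The identity $t_s=R+1-2\xi-2\xi(1-\xi)/(R+\xi)$ gives

$$\psi(\xi)-t=(\bar R-R)(1+\kappa),\qquad\kappa=\frac{2\xi(1-\xi)}{(R+\xi)(\bar R+\xi)}.$$

Set $m_2=(\bar R+R)/(1+\kappa)$ and $m_1=1+R-m_2$. Then

$$b_2^2=m_2(\psi(\xi)-t),\qquad m_1=1-\bar R+(\bar R+R)\frac\kappa{1+\kappa}.\tag{5.5}$$

Let $c=\xi/\bar R\in(0,1)$, so that $\bar R'=c/\rho^2$. By (5.2) and convexity,

$$1-\bar R\ge\bar R(\xi_2)-\bar R(\xi)\ge c\,(\xi_2-\xi).$$

By (5.3), $R\bar R\le2\xi-\xi^2$, and hence

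$$(R+\xi)(\bar R+\xi)+2\xi(1-\xi)\le\xi(\bar R+R+4-2\xi).$$

Since $\bar R+R\ge2\xi$, this implies

$$(\bar R+R)\frac\kappa{1+\kappa}\ge\frac{2(1-\xi)(\bar R+R)}{\bar R+R+4-2\xi}\ge\xi(1-\xi)\ge\xi(\xi_2-\xi).$$

Adding the two bounds, we find

$$m_1\ge c(1+\bar R)(\xi_2-\xi).\tag{5.6}$$

*We now estimate $b_1$.* Differentiating and using (4.4) gives $\bar q'/\bar q=-2k^2/[\rho^2\bar R(\bar R^2+k^2)]$. As $k^2\ge3/5$,

$$-\psi'=\frac{\bar q}{\rho^2}\left[\frac{2k^2(1+\bar R)}{\bar R(\bar R^2+k^2)}-c\right]\ge\frac{\bar qJ}{\rho^2},\qquad J=\frac{6(1+\bar R)}{\bar R(3+5\bar R^2)}-c.\tag{5.7}$$

Put $j=3(1+\bar R)/(3+5\bar R^2)$. Inequality (5.3) says that $2c/\bar R>1+c^2$. Hence

$$cJ\ge j(1+c^2)-c^2\ge\min\{j,2j-1\}.$$

For $0<\bar R<1$,

$$(1+\bar R)j-1=\frac{2\bar R(3-\bar R)}{3+5\bar R^2}\ge0,\qquad(1+\bar R)(2j-1)-1=\frac{\bar R(1-\bar R)(9+5\bar R)}{3+5\bar R^2}\ge0.$$

Therefore

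$$c(1+\bar R)J\ge1.\tag{5.8}$$

Both $\bar R$ and $c$ increase with $\xi$. Thus $J$ and $\bar q=(1-c)/(1+c)$ are positive and decreasing on $[\xi_1,\xi]$. Integrating (5.7) and using $\bar q\ge q$ yields

$$\psi(\xi_1)-\psi(\xi)\ge\rho^{-2}qJ(\xi)\,(\xi-\xi_1).$$

Together with (5.6) and (5.8), this gives $b_1^2\le m_1(\psi(\xi_1)-\psi(\xi))$. By (5.5), the Schwarz inequality and (5.2),

$$(b_1+b_2)^2\le(m_1+m_2)(\psi(\xi_1)-t)<(1+R)(\tau\mu-t).$$

This contradicts (5.4) and proves (5.1).

*Finally, we show that the threshold is sharp.* Fix $\alpha,\beta,\delta,\tau$ as in the second assertion, and let $\mu\to0$. The numbers $r(p_\pm,\tau)<1$ do not change, while $r(p_+,\tau\mu)$ tends to one from below. For small $\mu$, therefore, $\rho_0=r(p_+,\tau\mu)$. Lemma 4.1 and (4.8) then show that $\tau\mu=\Phi(p_+,k)$ at $\rho=\rho_0$.

By (4.4),

$$\frac{\rho^2(1+R)}\varepsilon\Phi=(\xi^2+h^2)\frac{(1+R)^2}{(R+\xi)^2}+\big(\sqrt{\varepsilon q}\,U+V\big)^2.$$

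For fixed $p$ and $h$, put $d=\sqrt{1+h^2}$. Then (4.8) gives

$$\frac{2\rho^2}\varepsilon\Phi=\alpha^2+\varepsilon\Gamma+O(\varepsilon^2),\qquad\Gamma(p,h)=p\Big(d^2-2+\frac{\alpha^2}2\Big)+dUV-\frac{\alpha^2d^2}4.$$

Write $p=p_+-w^2$, and note that $d^2=\alpha^2-V^2$. Up to terms of higher order in $w,V\ge0$,

$$\Gamma(p,h)-\Gamma(p_+,k)=-\Big(\frac{3\alpha^2}2-2\Big)w^2+\alpha\sqrt{p_+-p_-}\;wV-\Big(p_+-\frac{\alpha^2}4\Big)V^2.$$

If $\alpha^2<4/3$, this form is positive for $V=0$ and $w>0$. If $4/3\le\alpha^2<8/5$, the assumption on $\beta$ gives $\alpha^2(p_+-p_-)>(6\alpha^2-8)p_+$. The discriminant is then positive, and the form is positive along a ray with $w,V>0$. In either case we can fix $p\in[p_-,p_+]$ and $h\in[0,k]$ with $\Gamma(p,h)>\Gamma(p_+,k)$.

For small $\mu$, this pair satisfies $\Phi(p,h)>\tau\mu$ and $t_s<\tau$ at $\rho=\rho_0$. By continuity the same holds at some $\rho>\rho_0$. Lemma 4.1, (4.7) and Theorem 4.1 provide a point of $\Lambda$ of that modulus. □

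The next theorem displays the dependence of $\rho_*$ on all five parameters, without restriction on $\alpha$.

**Theorem 5.2** *Let $\sigma<1$, and set*

$$g=\min\left\{\delta,\ \frac{\tau(1-\gamma)}{\alpha^2},\ \frac{(1-\sigma)(2+\tau)}{1+(\alpha^2-1)(2+\tau)^2}\right\}.$$

*Then $g/4\le1-\rho_*^2\le22g$. In addition,*

$$1-\rho_*^2\le\min\{\delta,\ 4\tau\mu/\alpha^2\}.\tag{5.9}$$

The third term in $g$ comes from case (i) of Lemma 4.1, for which we need one more estimate.

**Lemma 5.1** *Suppose that $\xi\ge1/2$ and $t_f\ge0$. Put $\ell=2+t_f$ and $\hat\sigma=(1+h^2)\ell/(4p)$. Then $\hat\sigma\ge1/4$ and*

$$\tfrac3{32}\,\varepsilon\,(h^2\ell+1/\ell)\le1-\hat\sigma\le\varepsilon\,(\tfrac32h^2\ell+1/\ell).$$

**Proof:** Here $1/2\le\xi<R\le1$. Substituting $p=(1-\xi)(R^2+h^2)/(R^2-\xi^2)$ and the definition of $t_f$ gives $\hat\sigma=(1-e_1)(1-e_2)$, where

$$e_1=\frac{h^2(1-R^2)}{R^2+h^2}=\frac{\varepsilon h^2t_f(1+R)}{(R+\xi)^2},\qquad e_2=\frac{(R-\xi)^2(1+R)}{4R^2(1-\xi)}=\frac{\varepsilon(R^2+h^2)(1+R)}{4R^2(t_f+R+\xi)}.$$

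The first expression for each shows that $1-e_1\ge R^2$ and $e_2\le(R-\xi)/(2R^2)\le1/4$. Hence

$$\hat\sigma\ge R^2-\tfrac12(R-\xi)\ge\xi^2\ge\tfrac14,\qquad\tfrac34e_1+e_2\le1-\hat\sigma\le e_1+e_2.$$

The second expressions give

$$\tfrac12\varepsilon h^2t_f\le e_1\le\tfrac32\varepsilon h^2t_f,\qquad\frac{3\varepsilon(1+h^2)}{8\ell}\le e_2\le\frac{\varepsilon(1+4h^2)}\ell.$$

The result follows from $t_f+1/\ell=(\ell-1)^2/\ell\ge\ell/4$ and $\frac32t_f+4/\ell\le\frac32\ell$. □

**Proof (of Theorem 5.2):** Put $\ell_0=2+\tau$. The third term in $g$ is $g_3=(1-\sigma)/(k^2\ell_0+1/\ell_0)$.

Let $\lambda\in\Lambda$ have modulus $\rho$, and take $p,h,t$ from Theorem 4.1. We show that $\varepsilon\ge g/4$. We may assume that $\varepsilon<\delta/4$. Then $\xi>3/4$, and $\rho^2>1/2$ because $\delta<2$.

In case (i) of Lemma 4.1 we have $\ell\le\ell_0$ and $1/4\le\hat\sigma\le\sigma\ell/\ell_0$. Thus $\ell\ge\ell_0/4$, and Lemma 5.1 gives

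$$1-\sigma\le1-\hat\sigma\le4\varepsilon(k^2\ell_0+1/\ell_0).$$

Hence $\varepsilon\ge g_3/4$.

In case (ii), (4.4) gives $q\le2\varepsilon\alpha^2/(R+\xi)^2$. Since $R>\xi>3/4$, it follows that $q\le\varepsilon\alpha^2$ and $t_s\le\frac{14}9\varepsilon\alpha^2$. Also $U(p)\le1/(2\delta)$, so $\sqrt{\varepsilon q}\,U(p)+V(h)\le9\alpha/8$. By (4.7),

$$\tau\mu\le\big(\tfrac{14}9+\tfrac{81}{56}\big)\varepsilon\alpha^2\le4\varepsilon\alpha^2.$$

This proves that $\varepsilon_*:=1-\rho_*^2\ge g/4$.

For the opposite bound, let $\rho_*<\rho<1$ and apply Lemma 4.2 to the scalar problem $(p_+,k,\tau\mu)$. From $\xi>0$ we get $\varepsilon<\delta$. From $\xi<R<1$ and (4.4) we get

$$\tau\mu>t_s\ge\frac{\varepsilon(R^2+k^2)}{4R^2}\ge\frac{\varepsilon\alpha^2}4.$$

Letting $\rho\to\rho_*$ proves (5.9).

Now take $\varepsilon=\varepsilon_*/2$ and the scalar problem $(p_-,k,\tau)$. Then $\xi\ge1/2$ by (5.9), and $t_f>\tau$ by Lemma 4.2. Thus $\ell>\ell_0$ and $\hat\sigma=\sigma\ell/\ell_0>\sigma$. Lemma 5.1 gives $\hat\sigma<1$, so $1/\ell>\sigma/\ell_0$, and

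$$1-\sigma\ge\tfrac3{32}\,\varepsilon\,(k^2\ell_0+\sigma/\ell_0).$$

Since $\varepsilon/\ell_0\le1/4$,

$$\varepsilon(k^2\ell_0+1/\ell_0)\le\big(\tfrac{32}3+\tfrac14\big)(1-\sigma)\le11(1-\sigma).$$

Hence $\varepsilon_*\le22g_3$, which with (5.9) completes the proof. □

We can now choose parameters which are optimal up to an absolute constant.

**Corollary 5.1** *Let $n_*=\alpha^2\big(\beta+\sqrt{\beta/(1-\gamma)}\big)$. With*

$$\tau=\frac1{\sqrt{\beta(1-\gamma)}},\qquad\delta=\frac2{\alpha^2\beta(2+\tau)},\tag{5.10}$$

*every admissible problem satisfies*

$$|||E_n|||^2\le20\Big(1-\frac1{12n_*}\Big)^n|||E_0|||^2.\tag{5.11}$$

*Conversely, $\rho_*^2\ge1-6/n_*$ for every choice of constants $\delta,\tau>0$.*

**Proof:** For (5.10) we have $\sigma=1/2$ and $1/\theta=12\alpha^2\beta+10\alpha^2\sqrt{\beta/\mu}$. Thus (5.11) follows from (3.1).

For the converse we may assume that $\sigma<1$, since otherwise $\rho_*\ge1$. Then $\delta<2/(\alpha^2\beta)$ and $\delta\tau<4/(\alpha^2\beta)$. By (5.9), $\varepsilon_*\le2/(\alpha^2\beta)$ and $\varepsilon_*^2\le16\mu/(\alpha^4\beta)$. Hence $\varepsilon_*n_*\le2+4$. □

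## 6 Application to Navier–Stokes problems

The Oseen systems that arise from Picard iteration in [8] satisfy (1.2) with constants independent of the mesh, so the preceding results apply to them directly. Here we note that, for small data, the Picard iteration can be omitted. The reason is that the proof of (3.1) used (3.2), and not the linearity of $\mathbf A$.

Let $H_1$ and $H_2$ be a conforming, inf-sup stable pair of velocity and pressure spaces, with homogeneous Dirichlet conditions on the velocity. Let $D(\cdot,\cdot)$ be the Dirichlet form and $|U|_1^2=D(U,U)$. Let $\tilde b$ be the skew-symmetrized convection form of [15], so that

$$\tilde b(U,V,V)=0,\qquad|\tilde b(U,V,W)|\le c_b|U|_1|V|_1|W|_1.$$

For viscosity $\nu$, define

$$(\mathbf A(U),V)=\nu D(U,V)+\tilde b(U,U,V).$$

The discrete Navier–Stokes problem is (1.1) with this nonlinear operator, $\mathbf B$ the discrete divergence, $F$ the projection of the force $\mathbf f$, and $G=0$. We assume the usual small data condition

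$$\chi:=c_b\nu^{-2}\|\mathbf f\|_{-1}<1,$$

where $\|\cdot\|_{-1}$ is dual to $|\cdot|_1$. There is then a unique solution, and it satisfies $c_b|X|_1\le\nu\chi$ (cf. [15]). Define $\mathbf S$ by $(\mathbf SU,V)=\nu(1-\chi)D(U,V)$.

**Theorem 6.1** *Let $\chi<1$, and let $\mathbf A_0$ and $\mathbf Q_B$ satisfy the second line of (1.2) with $\mathbf S$ in place of $\mathbf A_s$. Take $\tau$ from (5.10). For a given initial guess, choose $r_0\ge0$ with*

$$\nu(1-\chi)r_0^2\ge20\beta\big(\|E_0^X\|_{\mathbf A_0}^2+\tau^{-1}\|E_0^Y\|_{\mathbf Q_B}^2\big).$$

*Set $\alpha=(1+2\chi+c_br_0/\nu)/(1-\chi)$, and take $\delta$ from (5.10). Then Algorithm 2.1, with $\mathbf A(X_n)$ in place of $\mathbf AX_n$, satisfies (5.11) for all $n\ge0$.*

**Proof:** For $e=X-U$,

$$(\mathbf A(X)-\mathbf A(U),V)=\nu D(e,V)+\tilde b(e,X,V)+\tilde b(U,e,V).$$

For $V=e$ this is at least $\|e\|_{\mathbf S}^2$. If $|e|_1\le r_0$, it is at most $\alpha\|e\|_{\mathbf S}\|V\|_{\mathbf S}$ for every $V$. Normalize as in Section 2, with $\mathbf S$ in place of $\mathbf A_s$. Then (2.1) and (3.2) hold with $a=\mathbf S^{-1/2}(\mathbf A(X)-\mathbf A(X_m))$ at each step $m$ for which $|E_m^X|_1\le r_0$.

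Suppose that this bound holds for all $m<n$. The proof of Theorem 3.1 gives (5.11) at step $n$. Since $\delta<1$,

$$\nu(1-\chi)|E_n^X|_1^2\le\beta\delta\,|||E_n|||^2\le20\beta\delta\,|||E_0|||^2\le\nu(1-\chi)r_0^2.$$

The theorem follows by induction. □

**Remark 6.1** Geometric convergence of Arrow–Hurwicz methods for these equations was established in [10] and [3]. Those methods treat convection semi-implicitly and solve a nonsymmetric system at each step. The iteration in Theorem 6.1 applies only the fixed symmetric preconditioners $\mathbf A_0$ and $\mathbf Q_B$.
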